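# Blind Filters: Membership and the Chain Rule When the Builder Cannot See the Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. showed that a filter for $n$ positive items, $\lambda n$ negative items and false positive rate $\epsilon$ costs $nf(\epsilon,\lambda)$ bits, and that it can be built in stages at no loss. Each stage is built from the false positives of the previous one. We ask what happens when the builder sees only the positives, while the receiver holds the universe and decodes it as a batch. Assuming free shared randomness and a key space much larger than $n$, we give three asymptotically exact answers.

1. If false negatives must never occur and $\epsilon,\lambda$ are known, the optimal space has a closed form. It equals $\log 1/\epsilon$ bits per item whenever $\epsilon\lambda\ge1$. Below that threshold it is attained by an OR of two filters.
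2. If decoding may fail with vanishing probability, an *area rule* determines which finite families of receivers can be served by prefixes of one string.
3. With the same allowance for failure, one truncatable filter serves every $(\epsilon,\lambda)$ with overhead arbitrarily close to $(\pi^2/6-1/2)\log_2e\approx1.652$ bits per item. No smaller constant is possible.

## 1 Introduction

Membership filters have traditionally come in two kinds [2]. An approximate filter costs $\log1/\epsilon$ bits per item and is built from the positive set $\mathcal S$ alone. An exact filter separates $\mathcal S$ from the rest of a known universe $\mathcal U$. Writing $\lambda=|\mathcal U\setminus\mathcal S|/|\mathcal S|$, Li et al. [1] joined the two cases in one bound,
$$f(\epsilon,\lambda)=\psi(\lambda)-\psi(\epsilon\lambda),\qquad \psi(x)=(1+x)\log(1+x)-x\log x .$$
It obeys the chain rule $f(\epsilon_1\epsilon_2,\lambda)=f(\epsilon_1,\lambda)+f(\epsilon_2,\epsilon_1\lambda)$.

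Their ChainedFilter saves space by inspecting the negatives. When a filter is sent to another machine, however, the negatives are often there: they are the receiver's own items. We call a filter **blind** if it is built from $\mathcal S$ alone. *How much of the chain rule survives for blind filters?*

The answer depends on how false negatives are treated. If they must never occur, the optimal number of bits per item is
$$f^\star(\epsilon,\lambda)=\begin{cases}\psi\big((1-\epsilon)\lambda\big)+(1-\epsilon)\lambda\log(1-\epsilon),&\epsilon\lambda\le1,\\ \log1/\epsilon,&\epsilon\lambda\ge1.\end{cases}$$
So the receiver's knowledge of the universe saves nothing until there is less than one false positive per positive.

If decoding may fail with probability $o(1)$, the cost returns to $f(\epsilon,\lambda)$, provided the builder knows $\lambda$. Without knowing $\lambda$ or $\epsilon$, the builder can publish one string and let each receiver stop reading after essentially
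$$\underbrace{f(\epsilon,\lambda)}_{\textbf{known negatives}}+\underbrace{\Big(\frac{\pi^2}{6}-\frac12\Big)\log e}_{\textbf{price of universality, }c^\star}$$
bits per item. The constant $c^\star$ is optimal.

These results have limits. A receiver processes its whole universe at once, rather than answering queries independently. We also do not determine the best constant for truncatable filters that never produce a false negative. We only place it between $1.65$ and $2.30$.

**Paper Organization and Key Contributions.**

**(A, §2)** We state the three main theorems and prove their lower bounds, which hold for arbitrary algorithms.

**(B, §3–4)** We give matching constructions. For polynomially bounded $\lambda$, the truncatable filter can run in expected polynomial time.

**(C, §5)** We evaluate the bounds for sending a set to one or several peers.

## 2 Blind Membership Theory

### 2.1 Definition and Notations

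| Symbol | Description |
|---|---|
| $N$ | Size of the key space, with $N/n\to\infty$ |
| $\rho$ | All random bits, public and free |
| $Z$ | The string built from $\mathcal S$ and $\rho$ |
| $A$ | The set accepted by a receiver |
| $g(x)$ | $x\ln(1+1/x)$, with $g(0)=0$ and $g(\infty)=1$ |
| $\Delta(x)$ | $\psi(x)-\log(ex)$ |
| $\mathrm{KL}$ | Binary relative entropy; $\log$ has base 2 |

The builder receives an $n$-subset $\mathcal S$ of the key space. A receiver of **type** $(\epsilon,\lambda)$, where $\epsilon\in[0,1]$ and $\lambda>0$, holds a set $\mathcal U\supseteq\mathcal S$ with at most $\lambda n$ negatives. It reads a prefix of $Z$ and outputs $A\subseteq\mathcal U$. It **succeeds** if $\mathcal S\subseteq A$ and $|A\setminus\mathcal S|\le\epsilon\lambda n$.

A blind filter **serves** a type with $b$ bits per item if a receiver reading $\lfloor bn\rfloor$ bits succeeds with probability $1-o(1)$, uniformly over $\mathcal S$ and $\mathcal U$ chosen independently of $\rho$. The filter is **strict** if $\mathcal S\subseteq A$ for every $\rho$. Types are fixed as $n\to\infty$ unless stated otherwise.

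The function $g$ is strictly increasing, and $d\psi=g(x)\,d\log x$. Hence
$$f(\epsilon,\lambda)=\int_0^{\log1/\epsilon}g(\lambda2^{-s})\,ds,\tag{1}$$
and $f$ is nondecreasing in $\lambda$. Also, $\Delta$ decreases from $\infty$ to $0$, with
$$d\Delta=-(1-g(x))\,d\log x,\qquad 0\le\Delta(x)\le\log(1+1/x).\tag{2}$$

### 2.2 Space Lower Bound

**Theorem 2.1 (Strict Blind Filters).** *The infimum of the $b$ with which a strict blind filter can serve $(\epsilon,\lambda)$ is $f^\star(\epsilon,\lambda)$.*

We prove the lower bound here. The construction is in §4.1.

*Proof.* Identify $Z$ with its first $\lfloor bn\rfloor$ bits. Call a list of distinct negatives *isolating* for $\mathcal S$ if $\mathcal S$ is the only $n$-subset of $\mathcal S\cup\text{list}$ whose string is $Z(\mathcal S)$. We show that a short string permits few isolating lists, while a small false positive rate produces many.

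Assume $\epsilon<1$. Fix $\epsilon'\in(\epsilon,1)$ and put
$$\mu=\min(\lambda,1/\epsilon),\qquad m=\lfloor\mu n\rfloor,\qquad k=\lfloor(1-\epsilon')m\rfloor .$$
Let $\mathcal S$ be uniformly random. Given $\mathcal S$ and $\rho$, let $\nu(G)$ count the isolating lists of length $k$ that begin with the list $G$.

*There are few isolating lists.* Fix $\rho$. In any $(n+k)$-set $V$, at most $2^{bn}$ of the $n$-subsets have a string shared by no other $n$-subset of $V$. If $V$ is $\mathcal S$ together with a random list, then $\mathcal S$ is a uniform $n$-subset of $V$. Therefore
$$\mathbb E\,\nu(\emptyset)\le N^k\,2^{bn}\Big/\binom{n+k}{n}.\tag{3}$$

*A greedy process finds one.* Draw distinct random negatives $x_1,\dots,x_{\lfloor\lambda n\rfloor}$, and let $\mathcal U$ consist of these and $\mathcal S$. Call $x_t$ *suspect* if some $n$-set $\mathcal S'\subseteq\mathcal S\cup\{x_1,\dots,x_t\}$ contains $x_t$ and has $Z(\mathcal S')=Z(\mathcal S)$.

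The receiver has the same view on $\mathcal S$ and on $\mathcal S'$, so strictness forces it to accept every suspect item. By symmetry among the negatives, each $x_t$ is suspect with probability at most $\epsilon+o(1)$.

Scan $x_1,\dots,x_m$, keeping the items that are not suspect, and stop once $k$ have been kept. Let $E$ be the event that $k$ items are kept. By Markov's inequality, $\Pr[E]\ge1-\epsilon/\epsilon'-o(1)$. On $E$ the kept list is isolating, since the last kept item of any rival $\mathcal S'$ would be suspect.

*The process has many choices.* Given $\mathcal S$, $\rho$ and $x_1,\dots,x_{t-1}$, let $M_t$ be the number of values of $x_t$ that would be kept. Let $q_t=M_t/(N-n-t+1)$. Both are zero once the scan has stopped.

Let $G_t$ be the list after step $t$. The quantity
$$\nu(G_t)\prod_{s\le t,\ x_s\text{ kept}}M_s$$
is a supermartingale. Indeed, a kept item is uniform among $M_t$ values, and $\sum_x\nu(G,x)\le\nu(G)$. On $E$ we have $\nu(G_m)=1$, so
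$$\mathbb E\,\nu(\emptyset)\ge(N-n-m)^k\ \mathbb E\Big[\mathbf 1_E\prod_{x_t\text{ kept}}q_t\Big].\tag{4}$$

Let $I_t$ indicate that $x_t$ is kept. The sums $\sum(I_t-q_t)$ and $\sum(I_t-q_t)\log q_t$, omitting terms with $q_t=0$, are martingales. Both have variance $O(n)$, because $q\log^2q$ is bounded. So both are $o(n)$ with probability $1-o(1)$.

When this and $E$ both hold, the average of $q_1,\dots,q_m$ is $k/m+o(1)$. Convexity of $q\log q$ then gives
$$\sum_{x_t\text{ kept}}\log q_t=\sum_{t\le m}q_t\log q_t+o(n)\ge k\log\frac km-o(n).$$
This event has probability bounded away from zero. Comparing (3) with (4) and using $N/n\to\infty$,
$$2^{bn}\ge\binom{n+k}{n}\Big(\frac km\Big)^k2^{-o(n)}.$$
Letting $n\to\infty$ and then $\epsilon'\downarrow\epsilon$ yields
$$b\ge\psi((1-\epsilon)\mu)+(1-\epsilon)\mu\log(1-\epsilon).$$
For $\mu=\lambda$ this is the first case of $f^\star$. For $\mu=1/\epsilon$ it equals $\log1/\epsilon$. ∎

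**Remark.** The proof uses only the *expected* number of false positives. It therefore also covers the usual guarantee that each negative is accepted with probability at most $\epsilon$.

**Corollary 2.2.** *For $0<\epsilon<1$, we have $0<f^\star-f<\log\frac e{e-1}\approx0.662$. The upper bound is approached as $\lambda\to\infty$ with $\epsilon\lambda=1/(e-1)$.*

*Proof.* Put $x=\epsilon\lambda$. For $x\le1$,
$$f^\star-f=\psi(x)-\int_0^x\log\Big(e\Big(1+\frac{1-y}{\lambda}\Big)\Big)dy .$$
As $\lambda$ grows from $x$ to $\infty$, this increases strictly from $0$ to $\psi(x)-x\log e$. That limit is largest at $x=1/(e-1)$, where it equals $\log\frac e{e-1}$. For $x\ge1$ the gap is $\Delta(x)-\Delta(\lambda)$, which is positive and less than $\Delta(1)=\psi(1)-\log e$. ∎

Since $f^\star(0,\lambda)=f(0,\lambda)$, it follows that $f^\star$ does not obey the chain rule.

### 2.3 Area Rule

We now drop strictness and let several receivers share one string. For a set $\mathcal R$ of types, define
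$$\Lambda(s)=\sup\{\lambda:(\epsilon,\lambda)\in\mathcal R,\ \epsilon<2^{-s}\},\qquad \mathrm{Area}(\mathcal R)=\int_0^\infty g\big(\Lambda(s)2^{-s}\big)\,ds,$$
where $\sup\emptyset=0$.

Suppose $\mathcal R$ is finite. Let $1=\epsilon_0>\epsilon_1>\dots>\epsilon_r\ge0$ include all of its rates. Let $\Lambda_j$ be the largest $\lambda$ among its types of rate at most $\epsilon_j$, or $0$ if there is none. By (1),
$$\mathrm{Area}(\mathcal R)=\sum_{j=1}^r f\Big(\frac{\epsilon_j}{\epsilon_{j-1}},\ \epsilon_{j-1}\Lambda_j\Big)=\sum_{j=1}^r\big[f(\epsilon_j,\Lambda_j)-f(\epsilon_j,\Lambda_{j+1})\big],\tag{5}$$
with $\Lambda_{r+1}=0$. This is a chain in which each stage is sized for the largest universe that needs it. When all the $\Lambda_j$ agree, it is the chain rule of [1].

**Theorem 2.3 (Area Rule).** *Give each of finitely many types a budget, and let $\mathcal R(b)$ be the set of types with budget at most $b$. The following are equivalent.*

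1. *For every $\delta>0$, a single blind filter serves each type with its budget plus $\delta$ bits per item.*
2. *$\mathrm{Area}(\mathcal R(b))\le b$ for every budget $b$.*

Sufficiency is proved in §4.2. Necessity follows the converse of Heegard and Berger [4].

*Proof of necessity.* Suppose $b$ bits per item serve every type in a finite set $\mathcal R$. We show that $b\ge\mathrm{Area}(\mathcal R)$.

Fix a set $\mathcal U_1$ and draw a uniformly random chain
$$\mathcal U_1\supseteq\dots\supseteq\mathcal U_{r+1}=\mathcal S,\qquad|\mathcal U_j|=n+\lfloor\Lambda_jn\rfloor .$$
Write $Z$ for the prefix and condition throughout on $\rho$. Then
$$bn\ge\sum_{j=1}^rI(Z;\mathcal U_{j+1}\mid\mathcal U_1,\dots,\mathcal U_j).$$

Fix $j$ and abbreviate $\epsilon=\epsilon_j$, $\lambda=\Lambda_j$ and $\mu=\Lambda_{j+1}$. From $Z$ and $\mathcal U_j$, a receiver computes a set $A\subseteq\mathcal U_j$. Resize it to have exactly $n+\lfloor\epsilon\lambda n\rfloor$ items. It still contains $\mathcal S$ with probability $1-o(1)$.

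Given $\mathcal S$, $\mathcal U_j$ and $\rho$, the negatives of $\mathcal U_{j+1}$ are a uniform sample of those of $\mathcal U_j$. Hence $|\mathcal U_{j+1}\setminus A|=(1-\epsilon)\mu n+o(n)$ with probability $1-o(1)$. The exceptional event contributes $o(n)$ to the conditional entropy of $\mathcal U_{j+1}$. So the $j$th term is at least
$$\log\binom{(1+\lambda)n}{(1+\mu)n}-\log\binom{(1+\epsilon\lambda)n}{(1+\epsilon\mu)n}-\log\binom{(1-\epsilon)\lambda n}{(1-\epsilon)\mu n}-o(n).$$

Let $\phi(x)=x\log x$. Stirling's formula gives $\log\binom{xn}{yn}=n(\phi(x)-\phi(y)-\phi(x-y))+o(n)$. Also, $\phi(\epsilon x)+\phi((1-\epsilon)x)-\phi(x)$ is linear in $x$. The display therefore equals $n(f(\epsilon,\lambda)-f(\epsilon,\mu))-o(n)$. Summing over $j$ gives (5). ∎

### 2.4 The Price of Universality

**Theorem 2.4 (Truncatable Filters).** *Let $c^\star=(\pi^2/6-1/2)\log e$.*

*(a) If one blind filter serves every type $(\epsilon,\lambda)$ with $f(\epsilon,\lambda)+c$ bits per item, then $c\ge c^\star$.*

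*(b) For every $\delta>0$ there are $\kappa>0$ and a blind filter, not necessarily strict, with the following property. For all large $n$, all $\lambda\le2^{\kappa n}$ and all $\epsilon\in[0,1]$, a receiver of type $(\epsilon,\lambda)$ that reads $n(f(\epsilon,\lambda)+c^\star+\delta)$ bits fails with probability at most $2^{-\kappa n}$.*

Part (b) is proved in §4.2.

*Proof of (a).* Differentiating $g$ gives
$$\frac{g(1-g)}x=\frac{\ln(1+1/x)}{1+x}-gg'.$$
With $v=1/(1+x)$, the first term on the right integrates to $\int_0^1-\ln(1-v)\,dv/v=\pi^2/6$. The term $gg'$ integrates to $1/2$. Thus
$$\int_{x=0}^\infty g(x)(1-g(x))\,d\log x=c^\star .\tag{6}$$

For $\tau>0$, let $\mathcal R_\tau=\{(\epsilon,\lambda):f(\epsilon,\lambda)\le\tau\}$. All these types are served with $\tau+c$ bits per item. Apply the necessity part of Theorem 2.3 to finite sets increasing to the rational points of $\mathcal R_\tau$. Monotone convergence gives $\mathrm{Area}(\mathcal R_\tau)\le\tau+c$.

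For $s<\tau$ we have $\Lambda(s)=\infty$, which contributes $\tau$ to the area. For $s>\tau$, the number $\Lambda=\Lambda(s)$ solves
$$\psi(\Lambda)-\psi(x)=\tau,\qquad x=\Lambda2^{-s}.$$
Each $x\in(0,\infty)$ arises from exactly one such $s$. Differentiating gives $g(\Lambda)\,d\log\Lambda=g(x)\,d\log x$, so $ds=-(1-g(x)/g(\Lambda))\,d\log x$. Therefore
$$c\ge\mathrm{Area}(\mathcal R_\tau)-\tau=\int_{x=0}^\infty g(x)\Big(1-\frac{g(x)}{g(\Lambda)}\Big)d\log x .$$
As $\tau\to\infty$, we have $g(\Lambda)\uparrow1$ for each $x$. The right side increases to (6). ∎

## 3 Seed Filter

**Overview.** Our elementary filter names a random set that happens to contain $\mathcal S$. The name need not be sent in full, because the right set contains unusually many of the receiver's items. This is the binning idea of Wyner and Ziv [3].

**Algorithm.** Fix a density $\alpha\in(0,1)$. The public randomness supplies sets $B(1),B(2),\dots$, each containing each key independently with probability $\alpha$. It also supplies an independent random bit string $R(\cdot)$ for every index and every set.

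The builder finds the first **seed** $s$ with $\mathcal S\subseteq B(s)$ and writes a prefix of $R(s)$. A receiver holding $V\supseteq\mathcal S$ considers the indices $s'\le T=\lceil n\alpha^{-n}\rceil$ that match this prefix. It picks one that maximizes $|V\cap B(s')|$.

For $\alpha=0$, the builder writes a prefix of $R(\mathcal S)$, and the receiver searches the $n$-subsets of $V$. In this case we read $B(s)$ as $\mathcal S$.

**Theory.** Each negative lies in $B(s)$ independently with probability $\alpha$, because $s$ depends only on the positives.

**Lemma 3.1.** *Fix $\alpha\in[0,1)$ and $\mu,\gamma>0$. Suppose $V\supseteq\mathcal S$ has at most $\mu n$ negatives and is independent of this filter's randomness. Then $n(f(\alpha,\mu)+\gamma)$ bits suffice to recover $V\cap B(s)$, except with probability $2^{-\Omega(n)}$.*

*Proof.* For $\alpha=0$, take a union bound over the at most $2^{n\psi(\mu)}$ subsets.

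For $\alpha>0$, pad $V$ with dummy keys so that it has $\lfloor\mu n\rfloor$ negatives. Fix a small $\zeta>0$. Except with probability $2^{-\Omega(n)}$, we have $s\le T$ and $|V\cap B(s)|\ge(1+\alpha\mu-\zeta)n$.

Given $s$, any other set $B(s')$ is either unconditioned or conditioned on an event of probability $1-\alpha^n\ge1/2$. Put $\beta=(1+\alpha\mu)/(1+\mu)>\alpha$. For small $\zeta$, the Chernoff bound shows that $B(s')$ reaches the same threshold with probability at most
$$2^{-n(1+\mu)\mathrm{KL}(\beta\|\alpha)+\gamma n/2}.$$
Direct expansion gives
$$(1+\mu)\mathrm{KL}(\beta\|\alpha)=\log(1/\alpha)-f(\alpha,\mu).$$
Multiplying by $T$ and by the probability that $R(s')$ matches bounds the error by $2^{-\gamma n/2+o(n)}$. ∎

**Remark (Plain seeds).** A seed can also be written in full, so that any receiver can read it. For $\alpha=2^{-\eta}$, write the lowest $\lceil\eta n\rceil$ bits of $s-1$, followed by the remaining quotient $Q$ in unary. Since $\Pr[Q\ge j]\le e^{-j}$, we have $\mathbb E\,2^Q<4$. By Markov's inequality, $t$ independent seeds then take at most
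$$t\eta n+4t+\eta n\tag{7}$$
bits, except with probability $2^{-\eta n}$.

## 4 Combining Blind Filters

### 4.1 Key Insight

The optimal strict filter uses OR where ChainedFilter uses AND. Its first stage spends the entire false positive budget but covers only part of $\mathcal S$. Its second stage identifies the missed positives exactly. A blind builder can construct this second stage, because it knows which positives were missed.

*Proof of the upper bound in Theorem 2.1.* First let $\epsilon>0$ and $\epsilon\lambda<1$. The case $\epsilon=1$ is trivial, so assume $\epsilon<1$. Put
$$\lambda'=(1-\epsilon)\lambda,\qquad\theta=\epsilon(1+\lambda').$$
Then $\epsilon<\theta<1$. Fix $\gamma>0$.

> **Algorithm 1 (OR filter).**
> 1. Among the first $2^{n(\mathrm{KL}(\theta\|\epsilon)+\gamma)}$ random sets of density $\epsilon$, find a set $B$ containing exactly $\lfloor\theta n\rfloor$ positives. Write its index. If there is none, write a flag meaning "accept everything".
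> 2. Write $\log\binom{(1-\theta+\lambda')n}{(1-\theta)n}+\gamma n$ bits of $R(\mathcal S\setminus B)$.
> 3. The receiver accepts $\mathcal U\cap B$. It also accepts every $(n-\lfloor\theta n\rfloor)$-subset of $\mathcal U\setminus B$ whose string matches.

The set $\mathcal S\setminus B$ always matches, so the filter is strict.

Each trial in step 1 succeeds with probability $2^{-n\mathrm{KL}(\theta\|\epsilon)-o(n)}$. Hence, with probability $1-o(1)$, a set $B$ is found and

- it contains at most $\epsilon\lambda n+o(n)$ negatives of $\mathcal U$;
- $|\mathcal U\setminus B|\le(1-\theta+\lambda')n+o(n)$;
- no wrong subset matches, by a union bound.

Since $\theta/\epsilon=1+\lambda'$ and $1-\theta+\lambda'=(1-\epsilon)(1+\lambda')$, the cost per item is $2\gamma+o(1)$ plus
$$\mathrm{KL}(\theta\|\epsilon)+\phi(1-\theta+\lambda')-\phi(1-\theta)-\phi(\lambda')=\psi(\lambda')+\lambda'\log(1-\epsilon).$$
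Running the algorithm with a slightly smaller $\epsilon$ removes the $o(n)$ excess false positives, and the cost is continuous in $\epsilon$.

For $\epsilon=0$, use steps 2 and 3 with $B=\emptyset$ and $\theta=0$. For $\epsilon\lambda\ge1$, write a seed of density slightly below $\epsilon$ in $\lceil\log T\rceil$ bits, using the flag if $s>T$. ∎

### 4.2 Generalization and Analysis

**4.2.1 Several receivers.** Without strictness, AND is optimal again. We interleave the stages, since adding bits to an old stage makes it readable from a larger universe.

*Proof of sufficiency in Theorem 2.3.* Let $1=\epsilon_0>\dots>\epsilon_r$ include all the rates. Let $\Lambda_j(b)$ be the numbers in (5) for $\mathcal R(b)$. Build $r$ independent seed filters with densities $\alpha_j=(1-\gamma)\epsilon_j/\epsilon_{j-1}$.

Go through the budgets in increasing order. At budget $b$, append bits until
$$\big\lceil n\big(f(\alpha_j,\epsilon_{j-1}\Lambda_j(b))+\gamma\big)\big\rceil$$
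bits of stage $j$ have been written, for every $j$. These numbers are nondecreasing in $b$ and do not depend on $\mathcal S$. By (5) and continuity, the length so far is at most $(b+\delta)n$ when $\gamma$ is small.

A receiver of type $(\epsilon_i,\lambda)$ with budget $b$ decodes stages $1,\dots,i$ in order, discarding rejected items. Inductively, it enters stage $j$ with at most $\epsilon_{j-1}\lambda n$ negatives. Since $\lambda\le\Lambda_j(b)$, Lemma 3.1 applies. By the Chernoff bound, at most $\epsilon_j\lambda n$ negatives survive. The total failure probability is $2^{-\Omega(n)}$. ∎

**4.2.2 All receivers.** The truncatable filter consists of a fixed header and a long tail. The tail shrinks a large universe, and the header finishes the job once few negatives remain.

*Proof of Theorem 2.4(b).* Put $\eta=\delta/6$, and consider the types
$$\mathcal H=\{(\epsilon,\lambda):\log(e\lambda)\le\psi(\epsilon\lambda)\}.$$
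If such a type has $\epsilon<2^{-s}$, then $s\le\Delta(\lambda2^{-s})$. By (2) and (6),
$$\mathrm{Area}(\mathcal H)\le\int_0^\infty g(\Delta^{-1}(s))\,ds=c^\star .$$

Define $x_j=\psi^{-1}(j\eta)$ and $\mu_j=2^{j\eta}/e$ for $0\le j\le K$, where $K$ satisfies $\Delta(x_K)\le\eta$. Since $\Delta\ge0$, we have $x_j\le\mu_j$. Each type $(x_j/\mu_j,\mu_j)$ lies in $\mathcal H$.

> **Algorithm 2 (Truncatable filter).**
> 1. **Header.** Write the filter of §4.2.1 for these $K+1$ types, using $n(c^\star+\eta)$ bits.
> 2. **Tail.** Write independent plain seeds of density $2^{-\eta}$.

Consider a receiver of type $(\epsilon,\lambda)$, and put $x=\epsilon\lambda$. It chooses a target $\mu$ as follows.

- If $x_j\le x<x_{j+1}$ for some $j<K$, set $\mu=\mu_j$.
- If $x\ge x_K$, set $\mu=x$.

In both cases $\log(e\mu)\ge\psi(x)-\eta$, and $\mu$ is bounded below by a positive constant.

The receiver applies the first $t$ tail seeds, where $t\ge0$ is least with $\lambda2^{-t\eta}\le2^{-\eta}\mu$. At most $\mu n$ negatives survive, except with probability $2^{-\Omega(n)}$, uniformly in the type. In the second case the receiver is done. In the first case it applies the header to the survivors, which leaves at most $x_jn\le\epsilon\lambda n$ negatives.

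It remains to count bits. Since $\log(e\lambda)\le\psi(\lambda)$,
$$t\eta\le\max\{0,\log(\lambda/\mu)+2\eta\}\le f(\epsilon,\lambda)+3\eta .$$
Also $f(\epsilon,\lambda)\le\psi(\lambda)\le\kappa n+3$. Taking $\kappa\le\eta^2/5$ therefore gives $4t\le\eta n$ for large $n$. By (7), the receiver reads at most $n(f(\epsilon,\lambda)+c^\star+6\eta)$ bits, except with probability $2^{-\eta n}$. Decrease $\kappa$ further to absorb all the failure probabilities. ∎

**Remark (A strict variant).** Replace the header by $n(\psi(0.4)+\eta)$ bits of $R(\mathcal S)$. The receiver uses the tail with target $\mu=\max(0.4,\epsilon\lambda)$. It then accepts the union of all matching $n$-subsets of the survivors, so it never loses a positive.

Now $\log(e\mu)\ge\psi(\epsilon\lambda)-\Delta(0.4)$. The same count gives overhead $\psi(0.4)+\Delta(0.4)+O(\eta)$, which is below $2.30$ for small $\eta$.

### 4.3 Polynomial Time

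**Corollary 4.1.** *Fix $\delta,d>0$ and assume oracle access to $\rho$. For $\lambda\le n^d$, the prefix lengths of Theorem 2.4(b) are achievable with failure probability $o(1)$, with both parties running in expected polynomial time. The degree depends on $\delta$ and $d$.*

*Proof.* Hash the keys into $M=\lceil n/(C\log n)\rceil$ buckets, and fix a small $\gamma>0$. For large $C$, with probability $1-o(1)$, every bucket has $(1\pm\gamma)n/M$ positives and at most $(1+\gamma)\max(\lambda,\gamma)n/M$ negatives.

Write the numbers of positives in $o(n)$ bits. Run Algorithm 2 in each bucket with slack $\delta/2$, and interleave the strings in proportion to those numbers.

Since $d\psi\le d\log x$, each bucket's negative-positive ratio $\tilde\lambda$ satisfies
$$f(\epsilon,\tilde\lambda)\le f(\epsilon,\lambda)+\psi(\gamma)+\log\frac{1+\gamma}{1-\gamma}.$$
For small $\gamma$, the prefix thus contains enough bits to reach rate $\epsilon$ in every bucket. For large $C$, each bucket meets the size condition of Theorem 2.4(b), and the failure probabilities sum to $o(1)$.

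Each bucket needs $O(\log n)$ seeds, and each search takes expected time $2^{O(C\log n)}$. ∎

## 5 Applications and Evaluation

The figures below are values of the asymptotic bounds, in bits per positive item. They are not measurements.

### 5.1 Sending a Set to One Peer

**Background.** In block relay [9], a sender announces a set of transactions to a peer that holds a larger pool.

**Modeling.** Suppose the pool contains the whole block and $\lambda=16$ is known.

| $\epsilon$ | $1/4$ | $1/16$ | $1/32$ | $1/256$ | $0$ |
|---|---|---|---|---|---|
| Ordinary filter, $\log1/\epsilon$ | 2.00 | 4.00 | 5.00 | 8.00 | unbounded |
| Strict blind filter, $f^\star$ | 2.00 | 4.00 | 4.73 | 5.39 | 5.49 |
| Vanishing failure probability, $f$ | 1.88 | 3.49 | 4.11 | 5.14 | 5.49 |

### 5.2 Broadcasting to Several Peers

**Background.** Peers receiving the same message may have pools of different sizes.

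**Modeling.** Suppose one peer has type $(1/4,16)$ and another has type $(0,1)$. Separate messages cost $3.88$ bits per item. By the area rule, the optimal shared message costs $f(1/4,16)+f(0,1/4)\approx2.78$.

A message tuned exactly to one pool size cannot serve a larger one. If $\lambda'>\lambda$ and $\epsilon'<1$, then serving both $(\epsilon,\lambda)$ and $(\epsilon',\lambda')$ costs strictly more than $f(\epsilon,\lambda)$, because $g$ is strictly increasing.

## 6 Related Work

### 6.1 Membership Filters

Carter et al. [2] proved the two classical bounds. The two-stage constructions of Li et al. [1] and Reviriego et al. [7] give the negatives to the builder. Guo and Li [8] recently extended the rate-distortion theory of membership to general error measures. Their queries see the stored string and one item, with no private candidate set.

In set reconciliation, Graphene [9] combines a Bloom filter with an invertible Bloom lookup table, tuned to the size of the receiver's pool. Rateless reconciliation [10] lets the receiver decide when to stop, with exact recovery as the goal. Theorem 2.4 covers all pool sizes and all false positive rates together, with an optimal additive constant.

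The plain seed code of §3 is the Golomb–Rice code, as used for seeds in RecSplit [11].

### 6.2 Coding with Side Information

That one receiver can reach $f(\epsilon,\lambda)$ with vanishing failure probability is an instance of Wyner–Ziv coding [3]. For a single budget, the area rule evaluates the Heegard–Berger problem [4] for filters. Steinberg and Merhav [5] and Tian and Diggavi [6] studied successive refinement with side information, including Gaussian counterparts of the multi-budget statement. Our proof of the area rule uses the methods of this literature.

Counting confusable inputs is standard in zero-error coding [12]. Inequality (4) adapts Knuth's estimator for the size of a search tree [13]. To our knowledge, the formula $f^\star$, its lower bound through greedy isolation, and the optimal constant $c^\star$ are new.

## 7 Conclusion

When false negatives are forbidden, hiding the negatives from the builder raises the asymptotic cost from $f$ to exactly $f^\star$, and the chain rule fails. Allowing a vanishing failure probability restores the chain rule and extends it to an area rule. Hiding $\lambda$ and $\epsilon$ as well then costs $(\pi^2/6-1/2)\log e$ bits per item in the worst case. The optimal constant for strict truncatable filters remains open, as does a practical decoder approaching these bounds.
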